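# On the Price of Causality and Consistency in Worst-Case Frequency-Domain Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a transfer function is bounded by $K$ on the disk of radius $\rho>1$ and is measured at $N$ frequencies with errors at most $\varepsilon$, where $0<\varepsilon<K$. As $N$ grows, the standard bounds place the smallest guaranteed $H_\infty$ error between $\varepsilon$ and $2\varepsilon$. We ask where it lies and whether interpolatory algorithms attain it. For causal stable models, the error floor is strictly between these two values. Now fix $\rho$ and let $n=\ln(K/\varepsilon)/\ln\rho\to\infty$. The floor is then $(2-\Theta(1/n))\varepsilon$. For equally spaced samples with $n\ll N\ll n^{3/2}$, the minimax error exceeds $2\varepsilon$ by $(\pi^2/12+o(1))\varepsilon n^2/N^2$, whereas the excess of every interpolatory algorithm is asymptotically three times as large. In this range, consistency costs a factor $\sqrt3$ in samples, and an explicit causal correction computed from the residuals removes the loss.

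**Keywords:** Frequency domain identification, bounded error identification, radius of information, interpolatory algorithms, sample complexity.

## 1. Introduction

Robust control design needs a causal stable model and a guaranteed bound on its error. Worst-case identification provides both, starting from bounds on the plant and on the noise (Milanese and Vicino, 1991). For frequency response data, the problem was formulated by Helmicki et al. (1991).

Two families of algorithms are commonly used. Two-stage algorithms smooth the data and then solve a Nehari problem (Helmicki et al., 1991; Partington, 1991; Gu and Khargonekar, 1992). Interpolatory algorithms return a model consistent with the data and the prior (Chen et al., 1995; Chen and Gu, 2002). In both cases a triangle inequality introduces a factor two in the error bound.

Recently, Honarpisheh and Sznaier (2026) proved that the consistency set for zero measurements has radius $\varepsilon+\Theta(N^{-2})$. This places the error of an interpolatory algorithm between $\varepsilon+\Theta(N^{-2})$ and $2\varepsilon+\Theta(N^{-2})$. The remaining factor two is much larger than the sampling term, and zero measurements cannot resolve it.

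The gap between radius and diameter is familiar in optimal recovery (DeVore et al., 2017). In Euclidean spaces it is governed by Jung's theorem, which Filmus et al. (2026) apply to reconstruction from linear queries. Ettehad and Foucart (2020) computed optimal identification errors for exact data under a different prior. We are not aware of a result that resolves the factor two for noisy frequency samples.

This paper asks what error can actually be guaranteed, and whether insisting on a consistent model makes it worse. Sections 2 and 3 fix the setting, in which $0<\varepsilon<K$ and $n=\ln(K/\varepsilon)/\ln\rho$. Section 4 introduces a causal correction and bounds the minimax error from both sides. Section 5 gives a larger lower bound for interpolatory algorithms. Section 6 combines these results. For fixed $\rho$ and $n\to\infty$, the factor two is unavoidable for every choice of frequencies. For equally spaced samples with $n\ll N\ll n^{3/2}$, the coefficient of $\varepsilon n^2/N^2$ is $\pi^2/12$ for optimal algorithms and $\pi^2/4$ for interpolatory ones. Section 7 gives an example, and Section 8 concludes.

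## 2. Notation

The imaginary unit is $j$. Transfer functions are power series $H(z)=\sum_{k\ge0}h_kz^k$ with real coefficients. We write $\|H\|_{\infty,\rho}=\sup_{|z|<\rho}|H(z)|$ and $\|H\|_\infty=\|H\|_{\infty,1}$. The space $\mathcal H_\infty$ consists of the transfer functions with $\|H\|_\infty<\infty$. Their boundary values exist almost everywhere.

For a polynomial $P$ with complex coefficients, let $P^\#(z)=\overline{P(\bar z)}$. The maximum principle gives
$$\|P\|_{\infty,\rho}\le\rho^{\deg P}\|P\|_\infty.\tag{1}$$
The mean of $f$ over the unit circle is $\langle f\rangle$.

For real $u$ with fractional part $\{u\}$, put $\Lambda(u)=\max\{1-|u|,0\}$ and $\beta(u)=\{u\}(1-\{u\})\le1/4$. With sums over $k\in\mathbb Z$,
$$\sum\Lambda(u-k)=1,\qquad\sum(u-k)\Lambda(u-k)=0,\qquad\sum(u-k)^2\Lambda(u-k)=\beta(u).\tag{2}$$
Unless stated otherwise, implied constants depend only on $\rho$.

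## 3. Problem Formulation

We use the model of Honarpisheh and Sznaier (2026). The plant $H_0$ belongs to
$$\mathcal S=\{H:\|H\|_{\infty,\rho}\le K\},\qquad\rho>1.$$
A *design* $\Theta$ is a set of $N$ distinct frequencies $\theta_k$ that is closed under $\theta\mapsto-\theta$ modulo $2\pi$. With $z_k=e^{j\theta_k}$, the measurements are
$$y_k=H_0(z_k)+\eta_k,\qquad|\eta_k|\le\varepsilon.$$
Measurements at conjugate points are conjugate, and both are counted in $N$. We assume $0<\varepsilon<K$ throughout and put
$$n=\frac{\ln(K/\varepsilon)}{\ln\rho},\qquad\Delta=\frac{2\pi}N.$$
Thus $n$ is the time at which the bound $|h_k|\le K\rho^{-k}$ reaches the noise level. The equally spaced design $\Theta_N$ has $\theta_k=(2k+1)\pi/N$. For this design we let $k$ range over $\mathbb Z$ and extend the data periodically.

The consistency set is
$$\mathcal T(y)=\{H\in\mathcal S:|y_k-H(z_k)|\le\varepsilon\text{ for all }k\}.$$
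An algorithm assigns a model $\mathcal A(y)\in\mathcal H_\infty$ to each $y$ with $\mathcal T(y)\ne\varnothing$. It is *interpolatory* if $\mathcal A(y)\in\mathcal T(y)$ for all such $y$. The global error and the radius of information are
$$E(\mathcal A)=\sup_y\sup_{H\in\mathcal T(y)}\|H-\mathcal A(y)\|_\infty,\qquad\mathcal R(\Theta)=\inf_{\mathcal A}E(\mathcal A).$$
The *error floor* $\mathcal R_*$ is the infimum of $\mathcal R(\Theta)$ over all designs of all sizes. We want to locate $\mathcal R_*$ and to compare $\mathcal R(\Theta_N)$ with the errors of interpolatory algorithms.

## 4. Bounds on the Radius of Information

We first bound the error of interpolatory algorithms and then reduce it by a correction. Finally, we construct a single data set on which every model has a large error.

### 4.1 Upper bounds for interpolatory algorithms

In this subsection and the next, the design is $\Theta_N$, $d\ge1$ is an integer, and
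$$\sigma=\frac{\pi d}N\le1,\qquad\tau=\frac{2K\rho^{-d}}{\rho-1},\qquad U=\frac{2\varepsilon+\tau}{1-\sigma^2/8}.\tag{3}$$
The first lemma is a standard oversampling estimate; compare Sharif et al. (2003). We record its pointwise form for later use.

**Lemma 1.** *Let $H,\hat H\in\mathcal T(y)$, and let $G$ be the Taylor polynomial of degree $d$ of $H-\hat H$. Then $\|H-\hat H-G\|_\infty\le\tau$ and $\|G\|_\infty\le U$. Moreover, for real $u$,*
$$\Big|G(e^{j(\theta_0+u\Delta)})-\sum_kG(z_k)\Lambda(u-k)e^{j\sigma(u-k)}\Big|\le\tfrac12\sigma^2\beta(u)\|G\|_\infty.\tag{4}$$

*Proof.* Summing the coefficient bounds $2K\rho^{-k}$ over $k>d$ gives the first claim.

The exponential sum $f(u)=e^{-j\sigma u}G(e^{j(\theta_0+u\Delta)})$ has frequencies in $[-\sigma,\sigma]$. Bernstein's inequality gives $|f''|\le\sigma^2\|G\|_\infty$. Linear interpolation of $f$ at the integers has error at most $\frac12\beta(u)\sup|f''|$, which proves (4).

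Since $|G(z_k)|\le2\varepsilon+\tau$, (4) implies $\|G\|_\infty\le2\varepsilon+\tau+\sigma^2\|G\|_\infty/8$. ∎

**Theorem 1.** *Under (3), on the design $\Theta_N$:*

*(a) Every interpolatory algorithm has $E(\mathcal A)\le U+\tau$.*

*(b) Some interpolatory algorithm has $E(\mathcal A)\le\frac{d+1}{d+2}U+\tau$.*

*Proof.* Part (a) follows from Lemma 1.

For (b), the Taylor polynomials of degree $d$ of the elements of $\mathcal T(y)$ form a convex subset of $\mathbb R^{d+1}$. This set is compact by Montel's theorem and has diameter at most $U$ in $\|\cdot\|_\infty$. Minkowski's centroid inequality states that its centroid $p$ satisfies
$$\max\ell-\ell(p)\le\tfrac{d+1}{d+2}(\max\ell-\min\ell)$$
for every real linear functional $\ell$, with extrema taken over the set. Hence the set lies within $\frac{d+1}{d+2}U$ of $p$, which is the classical bound of Bohnenblust (1938). Return an element of $\mathcal T(y)$ whose Taylor polynomial is $p$, and apply Lemma 1. ∎

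### 4.2 Upper bound with a causal correction

The interpolation error in (4) is proportional to $\beta$, whose maximum is $1/4$ and whose mean is $1/6$. Our correction has two parts. The first halves the coefficient of $\beta$, and the second replaces $\beta$ by its mean. Together they gain a factor three.

For $\Im u>0$, define
$$\Gamma_1(u)=\frac1\pi\int_{-1}^1\frac{s\Lambda(s)}{s-u}\,ds,\qquad\Gamma_2(u)=-\frac1{2\pi^2}\Big(\frac{\sin\pi u}{\pi u}\Big)^2\sum_{l\ge1}\frac{e^{2\pi jlu}}{l^2},$$
and let $\Gamma=\sigma\Gamma_1+\sigma^2\Gamma_2$.

**Lemma 2.** *Let $0<\sigma\le1$. The function $\Gamma$ is analytic for $\Im u>0$ and continuous for $\Im u\ge0$. There it satisfies $\Gamma(-\bar u)=\overline{\Gamma(u)}$ and $\Gamma(u)=O(1/(1+|u|^2))$. For real $u$,*
$$\sum_k\big|\Lambda(u-k)e^{j\sigma(u-k)}-\Gamma(u-k)\big|\le1-\sigma^2\beta(u)+\frac{\sigma^2}{12}+O(\sigma^3).\tag{5}$$
*The implied constants are absolute.*

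*Proof.* See Appendix A. ∎

Let $\mathcal A$ be interpolatory, with output $\hat H=\mathcal A(y)$ and residuals $w_k=y_k-\hat H(z_k)$. Define
$$\mathcal A^+(y)=\hat H+D,\qquad D(e^{j\theta})=\sum_{k\in\mathbb Z}w_k\,\Gamma\Big(\frac{\theta-\theta_k}\Delta\Big),\quad\Im\theta\ge0.\tag{6}$$
By Lemma 2, the sum is bounded, $2\pi$-periodic and analytic in the upper half-plane. It therefore defines a bounded analytic function of $z=e^{j\theta}$ in the unit disk, continuous up to the circle. The symmetries of $\Gamma$ and of the residuals make its coefficients real. Thus $\mathcal A^+(y)\in\mathcal H_\infty$.

**Theorem 2.** *Under (3), on the design $\Theta_N$, every interpolatory algorithm $\mathcal A$ satisfies*
$$E(\mathcal A^+)\le\varepsilon\Big(2+\frac{\sigma^2}{12}+O(\sigma^3)\Big)+3\tau,$$
*with an absolute implied constant.*

*Proof.* Let $H\in\mathcal T(y)$ and take $G$ as in Lemma 1. Since $H(z_k)-\hat H(z_k)-w_k=H(z_k)-y_k$, we have $|G(z_k)-w_k|\le\varepsilon+\tau$. Also $|w_k|\le\varepsilon$. At the frequency $\theta_0+u\Delta$, (2), (4) and (5) give
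$$|G-D|\le(\varepsilon+\tau)+\varepsilon\Big(1-\sigma^2\beta(u)+\frac{\sigma^2}{12}+O(\sigma^3)\Big)+\tfrac12\sigma^2\beta(u)U.$$
The last term is at most $\varepsilon\sigma^2\beta(u)+\varepsilon\sigma^4+\tau$, so the terms in $\beta(u)$ cancel. Adding the truncation error $\tau$ completes the proof. ∎

### 4.3 Lower bound for all algorithms

We take the data to be samples of the anticausal function $c/z$, with $c$ slightly below $\varepsilon$. For each $\zeta$ on the circle, we construct a consistent plant whose value at $\zeta$ is close to $2\varepsilon/\zeta$. No model $C\in\mathcal H_\infty$ can follow all of these values, because $\langle zC\rangle=0$.

The construction uses a lossless FIR lattice with equal angles (Vaidyanathan, 1993). For $\varphi=\pi/2$, the value $a(0)$ below is the extremal one found by Lachance et al. (1979) for polynomials with a prescribed zero.

**Lemma 3.** *For each integer $m\ge1$ and real $\varphi$, there are real polynomials $a,b$ of degree at most $m$ such that $|a|^2+|b|^2=1$ on the unit circle and*
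$$a(0)=\cos^{m+1}\frac\varphi{m+1},\qquad a(1)=\cos\varphi,\qquad b(1)=\sin\varphi.$$

*Proof.* Let $R$ be the plane rotation by $\varphi/(m+1)$. Take $(a,b)^T$ to be the first column of $R(\operatorname{diag}(1,z)R)^m$. This matrix is unitary for $|z|=1$, and the three values follow by setting $z=0$ and $z=1$. ∎

**Theorem 3.** *Let $\Theta$ be any design with $N$ points.*

*(a) Let $m\ge1$ and $0\le M\le N/4$ be integers with $3\varepsilon\rho^{4m+M}\le K$. With $\gamma=\cos^{2m+2}\frac\pi{2m+2}$,*
$$\mathcal R(\Theta)\ge\varepsilon\Big(\gamma+\gamma^2+(6\gamma-5)\frac{\pi^2M^2}{12N^2}\Big).\tag{7}$$

*(b) For every $0<\varepsilon<K$, there is $\delta>0$, depending only on $\varepsilon,K,\rho$, such that $\mathcal R(\Theta)\ge\varepsilon+\delta$.*

*Proof.* Part (b) is proved in Appendix B. We prove (a) in three steps.

*Step 1: growth between samples.* Let $\zeta=e^{j\theta}$ lie inside a gap of length $g$ between adjacent samples. Shrink the gap about $\theta$ by the factor $\min\{1,2\Delta/g\}$ to obtain an arc $(\theta-s_1,\theta+s_2)$. Put $v(\zeta)=s_1s_2\le\Delta^2$. The integral of $v$ over the gap is
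$$\tfrac16\min\{g^3,4\Delta^2g\}\ge\tfrac16(3\Delta^2g-2\Delta^3).$$
Summing over the $N$ gaps gives $\langle v\rangle\ge\Delta^2/6$.

We claim that some complex polynomial $W$ of degree at most $M$ satisfies
$$|W(z_k)|\le1\ \text{ for all }k,\qquad\|W\|_\infty\le2,\qquad|W(\zeta)|\ge1+M^2v(\zeta)/8.\tag{8}$$
For $M=0$, take $W=1$. Otherwise, let $\theta_c$ be the midpoint of the arc and $T_M$ the Chebyshev polynomial, and set
$$W(e^{j(\theta_c+\phi)})=e^{jM\phi/2}\,T_M\Big(\frac{\cos(\phi/2)}{\cos((s_1+s_2)/4)}\Big).$$
By the parity of $T_M$, this is a polynomial of degree $M$. It is bounded by one outside the arc, and hence at the samples. Since $s_1+s_2\le4\pi/N$ and $N\ge4M$,
$$\|W\|_\infty\le T_M(\sec(\pi/N))\le\cosh(M\tan(\pi/N))\le\cosh1<2.$$
At $\zeta$, the argument of $T_M$ is
$$\frac{1+\tan(s_1/4)\tan(s_2/4)}{1-\tan(s_1/4)\tan(s_2/4)}\ge1+\frac{v(\zeta)}8.$$
The inequality $T_M(1+x)\ge1+M^2x$ for $x\ge0$ now proves (8).

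*Step 2: consistent plants.* Take $a,b$ from Lemma 3 with $\varphi=\pi/2$, so that $a(0)^2=\gamma$. Write $a_\pm(z)=a(\zeta^{\mp1}z)$ and $b_\pm(z)=b(\zeta^{\mp1}z)$. Multiply $W$ by a unimodular constant so that $\zeta a(\zeta^2)^2W(\zeta)\ge0$. Define
$$Q=(a_+a_-)^2-z\big[(b_+a_-)^2W+(a_+b_-)^2W^\#\big],\qquad H_\zeta=\varepsilon\,\frac{\gamma^2-Q}z.$$
We have $Q^\#=Q$ and $Q(0)=\gamma^2$. Thus $H_\zeta$ is a real polynomial of degree at most $4m+M$. On the circle,
$$|a_+a_-|^2+|b_+a_-|^2+|a_+b_-|^2\le1.$$
By (8) and the symmetry of $\Theta$, it follows that $|Q(z_k)|\le1$ and $\|Q\|_\infty\le2$. Hence $\|H_\zeta\|_\infty\le3\varepsilon$, and $H_\zeta\in\mathcal S$ by (1). Every $H_\zeta$ is therefore consistent with the same data, $y_k=\varepsilon\gamma^2/z_k$.

*Step 3: averaging.* Since $a_+(\zeta)=0$ and $b_+(\zeta)=1$,
$$\zeta H_\zeta(\zeta)\ge\varepsilon\big[\gamma^2+|a(\zeta^2)|^2(1+M^2v(\zeta)/8)\big].$$
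For any algorithm with output $C=\mathcal A(y)$, we have $E(\mathcal A)\ge\zeta H_\zeta(\zeta)-\Re(\zeta C(\zeta))$ for almost every $\zeta$. The last term has mean zero. Moreover, $|a|\le1$ and $\langle|a(\zeta^2)|^2\rangle\ge a(0)^2=\gamma$, so
$$\langle|a(\zeta^2)|^2v\rangle\ge\langle v\rangle-\Delta^2(1-\gamma)\ge\Delta^2(6\gamma-5)/6.$$
Averaging over $\zeta$ gives (7). ∎

**Remark 1.** The loss in Theorem 3 is due to the requirement that the model be causal and stable. For fixed $K$ and $\rho$, linear interpolation of equally spaced data estimates the frequency response uniformly within $\varepsilon+O(N^{-2})$. That estimate is generally not the response of a system in $\mathcal H_\infty$.

## 5. A Lower Bound for Interpolatory Algorithms

We now show that no choice of a consistent model achieves the gain of Theorem 2. The proof constructs data that allow peaks of height about $2\varepsilon\sec(\pi n/(2N))$ at certain midpoints of the grid. It also uses samples lying between these peaks, where consistency bounds the model from one side. A quadrature formula then shows that the model cannot move toward the peaks on average.

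Define the remainder
$$\mathcal E=\frac{n^3}{N^3}+\frac{\sqrt n}N+\frac1n.\tag{9}$$
It is $o(n^2/N^2)$ when $n\ll N\ll n^{3/2}$.

**Theorem 4.** *There is $n_0=n_0(\rho)$ such that, for $n\ge n_0$ and $N\ge4n$, every interpolatory algorithm on $\Theta_N$ satisfies*
$$E(\mathcal A)\ge\varepsilon\Big(2+\frac{\pi^2n^2}{4N^2}-O(\mathcal E)\Big).$$

*Proof.* See Appendix C. ∎

## 6. Global Error and Sample Complexity

Whenever $n$ is large, we use
$$d=\lceil n+2\log_\rho n\rceil,\qquad\text{so that}\qquad\tau=O(\varepsilon/n^2).\tag{10}$$
We also use $1-\gamma\le\pi^2/(4m+4)$, which follows from $\cos^2x\ge1-x^2$ and Bernoulli's inequality.

**Corollary 1.** *For all $0<\varepsilon<K$ and $\rho>1$, we have $\varepsilon<\mathcal R_*<2\varepsilon$. For fixed $\rho$ and $n\to\infty$,*
$$2-\frac{3\pi^2+o(1)}n\le\frac{\mathcal R_*}\varepsilon\le2-\frac{2-o(1)}n.$$

*Proof.* Letting $N\to\infty$ in Theorem 1(b) gives $\mathcal R_*\le2\varepsilon-2\varepsilon/(d+2)+2\tau$ for every $d$. Since $\tau$ decays exponentially in $d$, this is below $2\varepsilon$ for large $d$. The choice (10) gives the asymptotic upper bound.

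Theorem 3(b) gives $\mathcal R_*>\varepsilon$. Finally, apply (7) with $M=0$ and $m=\lfloor(n-\log_\rho3)/4\rfloor$, and use $\gamma+\gamma^2\ge2-3(1-\gamma)$. ∎

**Corollary 2.** *Let $n$ be sufficiently large in terms of $\rho$, and let $N\ge4n$. Then*
$$\frac{\mathcal R(\Theta_N)}\varepsilon=2+\frac{\pi^2n^2}{12N^2}+O(\mathcal E),\tag{11}$$
*and the lower bound in (11) holds for every design with $N$ points. Every interpolatory algorithm on $\Theta_N$ satisfies*
$$\frac{E(\mathcal A)}\varepsilon=2+\frac{\pi^2n^2}{4N^2}+O(\mathcal E),\tag{12}$$
*while its correction $\mathcal A^+$, with $d$ as in (10), attains (11).*

*Proof.* With (10), we have $\sigma\le1$ and $\sigma^2=\pi^2n^2/N^2+O(\mathcal E)$. Theorems 1(a) and 2 give the upper bounds, and Theorem 4 gives the lower bound in (12).

For the lower bound in (11), take
$$m=\big\lfloor\min\{N/\sqrt n,\ n/100\}\big\rfloor,\qquad\text{so that}\qquad\frac1m+\frac{mn}{N^2}=O(\mathcal E).\tag{13}$$
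Apply (7) with $M=\lfloor n-4m-\log_\rho3\rfloor$. Then $1-\gamma=O(1/m)$ and $n^2-M^2=O(mn)$. ∎

Let $N_{\rm opt}(\delta)$ be the least $N$ for which some design and algorithm guarantee error at most $(2+\delta)\varepsilon$. Let $N_{\rm int}(\delta)$ be the least $N$ for which some interpolatory algorithm on $\Theta_N$ does so.

**Corollary 3.** *Fix $\rho$ and let $n\to\infty$. If $\delta\to0$ and $n\delta\to\infty$, then*
$$N_{\rm opt}(\delta)\sim\frac{\pi n}{\sqrt{12\delta}},\qquad N_{\rm int}(\delta)\sim\sqrt3\,N_{\rm opt}(\delta).$$
*Both $N_{\rm opt}(0)$ and $N_{\rm int}(0)$ are $\Theta(n^{3/2})$.*

*Proof.* If $N$ is of order $n/\sqrt\delta$, then $\mathcal E=o(\delta)$. Adding conjugate pairs to a design cannot increase $\mathcal R$, so a lower bound for all designs of sizes $N$ and $N+1$ also holds for all smaller designs. Hence (11) gives the formula for $N_{\rm opt}$.

By (12), $N_{\rm int}=O(n/\sqrt\delta)$, and clearly $N_{\rm int}\ge N_{\rm opt}$. So (12) applies at $N=N_{\rm int}$ with $\mathcal E=o(\delta)$, and the second formula follows.

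If $N\sim xn^{3/2}$ with $x$ fixed, the lower bound in (11) exceeds $2$ by
$$n^{-1}\big(\pi^2/(12x^2)-O(1+1/x)-o(1)\big).$$
This is positive for small $x$. Conversely, Theorem 1(b) with (10) gives error below $2\varepsilon$ once $\sigma^2\le4/(d+2)$, which requires only $N=O(n^{3/2})$. ∎

**Remark 2.** As $N\to\infty$, the lower bound of Honarpisheh and Sznaier (2026, Corollary 1) tends to $\varepsilon$ and their upper bound tends to $2\varepsilon$. Corollary 1 shows that neither limit is the minimax floor, and that the upper one is asymptotically correct for small noise. Their upper bound becomes $O(\varepsilon)$ only when $N$ is of order $\sqrt{K/\varepsilon}$. That $O(n)$ samples suffice for an error $O(\varepsilon)$ already follows from windowed two-stage algorithms (Partington, 1991; Gu and Khargonekar, 1992). The contribution of Corollaries 2 and 3 lies in the exact constants and the matching lower bounds.

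## 7. Numerical Example

The first experiment of Honarpisheh and Sznaier (2026) uses $\rho=1.08$, $K=100$ and $\varepsilon=0.70$, so $n\approx64.5$. We evaluate our explicit bounds for these parameters.

The choice $m=12$, $M=0$ is allowed in (7), since $3\varepsilon\rho^{48}\approx84.4$. It gives $\gamma\approx0.827$ and $\gamma+\gamma^2>1.5$. Theorem 1(b) with $d=200$ has $\tau<5.2\times10^{-4}$. Therefore
$$1.05<\mathcal R_*<1.395.$$
For this prior, every algorithm has a worst-case error more than $50\%$ above the noise level, regardless of the number and placement of the samples. The comparison in Corollary 3 is asymptotic, and we make no claim about its size at this value of $n$.

## 8. Conclusion

For $0<\varepsilon<K$, the guaranteed error of a causal stable model cannot approach the noise level. For fixed $\rho$ and small $\varepsilon/K$, its floor is $(2-\Theta(1/n))\varepsilon$. With equally spaced samples and $n\ll N\ll n^{3/2}$, interpolatory algorithms are optimal to first order but need asymptotically $\sqrt3$ times as many samples as their corrected versions. We have not determined the constant in the $1/n$ term, which lies between $2$ and $3\pi^2$, or the optimal interpolatory error for unequally spaced samples.

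## Appendix A. Proof of Lemma 2

*The kernel $\Gamma_1$.* The function $s\Lambda(s)$ is Lipschitz and compactly supported. By the Plemelj formula, $\Gamma_1$ extends continuously to the real line, where $\Im\Gamma_1(u)=u\Lambda(u)$. Combining the contributions of $s$ and $-s$ gives
$$\Gamma_1(u)=-\frac2\pi\int_0^1\frac{s^2(1-s)}{u^2-s^2}\,ds.$$
This proves the symmetry and the decay for $\Gamma_1$. It also shows that
$$-\Gamma_1(u)\ge\frac1{6\pi u^2}\qquad\text{for real }|u|\ge1.\tag{14}$$
The sum $\sum_k\Gamma_1(u-k)$ is bounded, analytic and periodic in the upper half-plane. By (2), it is real on the real line, so it is constant. It tends to zero as $\Im u\to\infty$. Hence
$$\sum_k\Gamma_1(u-k)=0.\tag{15}$$

*The kernel $\Gamma_2$.* Continuity and symmetry are immediate. The decay follows from $|e^{2\pi ju}\sin^2\pi u|\le1$ for $\Im u\ge0$. For real $u$, the classical identities
$$\sum_k\frac{\sin^2\pi u}{\pi^2(u-k)^2}=1,\qquad\sum_{l\ge1}\frac{\cos2\pi lu}{\pi^2l^2}=\frac16-\beta(u)$$
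give
$$\sum_k\Re\Gamma_2(u-k)=\frac{\beta(u)}2-\frac1{12}.\tag{16}$$

*The estimate.* The left side of (5) is bounded by an absolute constant, so we may assume that $\sigma$ is small. On the real line, write $\Lambda e^{j\sigma u}-\Gamma=p+q$, where
$$p=\Lambda-\sigma\Re\Gamma_1,\qquad q=\Lambda\,(e^{j\sigma u}-1-j\sigma u)-\sigma^2\Gamma_2.$$
Then $p$ is real and $q=O(\sigma^2/(1+u^2))$.

By (14) and continuity, there is $u_0<1$ such that $-\Re\Gamma_1\ge1/(12\pi)$ for $u_0\le|u|\le1$. For $|u|\le u_0$ and small $\sigma$, we have $p\ge(1-u_0)/2$. Thus $p\ge c\sigma/(1+u^2)$ on the whole line, for an absolute $c>0$. Consequently,
$$|p+q|\le p+\Re q+\frac{|q|^2}{2p}=p+\Re q+O\Big(\frac{\sigma^3}{1+u^2}\Big).$$
By (2) and (15), $\sum_kp(u-k)=1$. By (2) and (16),
$$\sum_k\Re q(u-k)=-\frac{\sigma^2}2\beta(u)+O(\sigma^4)-\sigma^2\Big(\frac{\beta(u)}2-\frac1{12}\Big).$$
Summing the bound on $|p+q|$ over the integer translates proves (5). ∎

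## Appendix B. Proof of Theorem 3(b)

Rescale so that $\varepsilon=1<K$. Constants in this appendix may depend on $K$ and $\rho$. For $\zeta=e^{j\theta}$, put $x=\cos\theta$ and define
$$W(z)=\exp\big(s(-\tfrac12-x^2+2xz-\tfrac12z^2)\big),\qquad V(z)=4x^2-1-2xz.$$
Fix $s\in(0,1]$ so small that $\|W\|_{\infty,\rho}\le(1+K)/2$ for every $\theta$.

For $z=e^{j\phi}$ and $\xi=\cos\phi-x$, we have
$$|W(z)|=e^{-s\xi^2},\qquad|z^{-2}-V(z)|=|1-2xz+z^2|\,|1+2xz|\le6|\xi|.$$
In particular, $V(\zeta)=\zeta^{-2}$. Also $W(\zeta)=e^{j\psi}$ with $\psi=\frac s2\sin2\theta$.

For small $t>0$, consider the four systems
$$\pm W+tV,\qquad\pm1+tz^2.$$
They belong to $\mathcal S$. On the circle, their distances from $tz^{-2}$ are at most $e^{-s\xi^2}+6t|\xi|$ and $\sqrt{1+4t^2}$, respectively. Since $|\xi|\le2$, both are at most $\mu=1+ct^2$, with $c$ independent of $\theta$ and $t$. After division by $\mu$, all these systems are consistent with the data $y_k=t/(\mu z_k^2)$, for any design.

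For an arbitrary algorithm, write $\mu E(\mathcal A)=1+\kappa$ and $F(z)=tz^{-2}-\mu\mathcal A(y)(z)$. Evaluating the four errors at $\zeta$ and taking real parts in the directions $\pm e^{j\psi}$ and $\pm1$ gives, almost everywhere,
$$|\Re(e^{-j\psi}F(\zeta))|\le\kappa,\qquad|\Re F(\zeta)|\le\kappa.$$
Hence $|\sin\psi\,\Im F(\zeta)|\le2\kappa$. Since $|\sin\psi|\ge\frac s4|\sin2\theta|$,
$$t=\langle\Re(\zeta^2F)\rangle=\langle\cos2\theta\,\Re F-\sin2\theta\,\Im F\rangle\le(1+8/s)\kappa.$$
Therefore
$$E(\mathcal A)\ge\frac{1+st/(s+8)}{1+ct^2}.$$
For a small fixed $t$, this exceeds one by an amount independent of the design and the algorithm. ∎

## Appendix C. Proof of Theorem 4

Rescale so that $\varepsilon=1$ and $K=\rho^n$. If $N<10n$, then $\mathcal E\ge10^{-3}$ and the claim is trivial. We may therefore assume $N\ge10n$. We may also assume $E(\mathcal A)\le3$.

Take $m$ from (13). Let $L$ be the least odd positive integer for which $M=N/L\le n-6m$. The number $M$ need not be an integer. We have $L\ge11$ and $M>(n-6m)(1-2/L)$, so
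$$M\ge3n/4,\qquad n-M\le6m+2n^2/N.$$
Put $\alpha=\pi/(2L)=\pi M/(2N)$. Since $2\sec\alpha\ge2+\alpha^2$, it suffices by (13) to prove
$$E(\mathcal A)\ge2\sec\alpha-O(1/m).\tag{17}$$

*Step 1: a polynomial with peaks between samples.* On $[-\pi,\pi]$, let
$$B_0(\theta)=\frac{1+e^{jM\theta}}{2\cos\alpha},\qquad\omega(\theta)=1+\cos\theta.$$
Extend $\omega$ by zero to the real line. At a sampled frequency, $M\theta$ is an odd multiple of $2\alpha$, so $|B_0|\le1$. Consider the points $t_i=i\pi/M=iL\pi/N$ in $[-\pi,\pi]$. For even $i$, $B_0(t_i)=\sec\alpha$. For odd $i$, $t_i$ is a sampled frequency and $B_0(t_i)=0$.

We construct a real polynomial $B$ of degree at most $M+m$ such that
$$|B(z_k)|\le1,\qquad\|B\|_\infty\le2,\qquad\omega(\theta)\,|B(e^{j\theta})-B_0(\theta)|=O(1/m).\tag{18}$$
Fix an even nonnegative Schwartz function $J$ with integral one and Fourier transform supported in $[-1,1]$. Put $h=m^{-1/2}$. Let $\chi$ be the convolution of $mJ(m\,\cdot)$ with the indicator of $[-\pi+h,\pi-h]$, so that $0\le\chi\le1$. Define
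$$P(e^{j\theta})=\sum_{l\in\mathbb Z}\chi(\theta+2\pi l)\,e^{jM(\theta+2\pi l)}.$$
The Fourier coefficients of $P$ are real and vanish outside $[M-m,M+m]$. Thus $P$ is a real polynomial.

The mass of $mJ(m\,\cdot)$ outside $[-x,x]$ is $O((mx)^{-2})$. It follows that $P=\chi e^{jM\theta}+O(1/m)$ on $[-\pi,\pi]$, and that $\chi=1+O(1/m)$ for $|\theta|\le\pi-2h$. At the samples,
$$|1+\chi e^{jM\theta}|\le2\chi\cos\alpha+(1-\chi)\le2\cos\alpha.$$
For a large absolute constant $c$, the polynomial $B=(1+P)/(2\cos\alpha+c/m)$ therefore has the first two properties in (18). The third holds because $B-B_0=O(1/m)$ for $|\theta|\le\pi-2h$, while $\omega\le2/m$ elsewhere.

*Step 2: data and plants.* Take $a$ from Lemma 3 with $\varphi=\pi$. Then $a(1)=-1$ and $a_0=a(0)=1-O(1/m)$. For $|\zeta|=1$, define
$$Q_\zeta(z)=a(\bar\zeta^2z^2)\,a(\zeta^2z^2),\qquad H_\zeta=B\,\frac{a_0^2-Q_\zeta}{z^2},$$
$$y_k=z_k^{-2}\big(a_0^2B(z_k)+1-|B(z_k)|\big).$$
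The data are conjugate symmetric and do not depend on $\zeta$. Each $H_\zeta$ is a real polynomial of degree at most $M+5m\le n-m$, with $\|H_\zeta\|_\infty\le4$. By (1), it belongs to $\mathcal S$ for large $n$. It is consistent with the data, since
$$|y_k-H_\zeta(z_k)|=\big|1-|B(z_k)|+B(z_k)Q_\zeta(z_k)\big|\le1.$$
At $z=\zeta$,
$$\zeta^2H_\zeta(\zeta)=B(\zeta)\big(a_0^2+a(\zeta^4)\big).\tag{19}$$

Let $F(z)=z^2\mathcal A(y)(z)=\sum_{k\ge2}f_kz^k$. We have $\|F\|_\infty\le4+E(\mathcal A)\le7$. Since $\mathcal A(y)\in\mathcal T(y)$,
$$|f_k|\le\min\{7,\rho^{n+2-k}\},\qquad\Re F(z_k)\ge\Re(z_k^2y_k)-1\ge-2|B(z_k)|.\tag{20}$$

*Step 3: quadrature.* For a function $f$ on the circle, define the positive functionals
$$S_0f=\frac1M\sum_{i\text{ even}}\omega(t_i)f(e^{jt_i}),\qquad S_1f=\frac1M\sum_{i\text{ odd}}\omega(t_i)f(e^{jt_i}).$$
Each sum has at most $M+1$ nonzero terms. The Fourier transform
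$$\hat\omega(\xi)=\frac1{2\pi}\int\omega(\theta)e^{j\xi\theta}\,d\theta=\frac{\sin\pi\xi}{\pi\xi(1-\xi^2)}$$
equals one at zero, vanishes at the integers $k\ge2$, and is $O(|\xi|^{-3})$. Poisson summation gives, for integers $k$,
$$S_0z^k=\sum_l\hat\omega(k+lM)=\hat\omega(k)+O(M^{-3}),\qquad0\le k\le M/2,\tag{21}$$
$$(S_0+S_1)z^k=2\sum_l\hat\omega(k+2lM)=O(M^{-3}),\qquad2\le k\le3M/2.\tag{22}$$

Since $3M/2\ge9n/8$, (22) and the coefficient bounds in (20) imply
$$(S_0+S_1)F=O(M^{-2})+O(\rho^{-n/8})=O(1/m).$$
The points $t_i$ with odd $i$ are samples at which $B_0$ vanishes. Hence (18) and (20) give $\Re S_1F\ge-O(1/m)$, and therefore
$$\Re S_0F\le O(1/m).\tag{23}$$

Finally, $E(\mathcal A)\ge\Re\big(\zeta^2H_\zeta(\zeta)-F(\zeta)\big)$ for every $\zeta$ on the circle. Apply $S_0$ in the variable $\zeta$, and use (19) and (23). By (18), we may replace $B$ by $\sec\alpha$ at a cost of $O(1/m)$. The polynomial $a(z^4)$ has degree at most $4m\le M/2$ and coefficients bounded by one. So (21) gives $S_0[a(z^4)]=a_0+O(mM^{-3})$ and $S_01=1+O(M^{-3})$. We obtain
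$$E(\mathcal A)\ge(a_0^2+a_0)\sec\alpha-O(1/m),$$
which proves (17). ∎
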